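# A clusterwise approximation algorithm for metric maximum clustering with given cluster sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We are given a complete graph with metric edge weights, cluster sizes $c_1,\dots,c_p$, and a demand $t_i$ for each cluster. Known algorithms approximate the total weight inside the clusters. We ask for a guarantee that holds for each cluster separately. For every fixed $\varepsilon>0$ we give a deterministic polynomial-time algorithm for instances whose sizes all exceed a constant depending only on $\varepsilon$. It either finds disjoint clusters of the given sizes, the $i$th of weight at least $(\frac12-\varepsilon)t_i$ for every $i$, or determines that the demands cannot all be met. The demands and the number of clusters are arbitrary. The factor $\frac12$ is optimal under the Almost-Exponential Time Hypothesis. Without the condition on the sizes, we obtain a small absolute constant.

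*Keywords:* Approximation algorithms; Maximum weight clustering; Max-min allocation

## 1. Introduction

Let $G=(V,E)$ be a complete graph on $n$ vertices whose nonnegative rational weights $w(u,v)$ satisfy the triangle inequality. Let $c_1,\dots,c_p\ge2$ be integers with sum at most $n$, and let $k=\min_i c_i$. A *clustering* consists of disjoint sets $C_1,\dots,C_p$ with $|C_i|=c_i$. The weight $w(C)$ of a set is the total weight of the edges it induces. The METRIC MAXIMUM CLUSTERING PROBLEM WITH GIVEN CLUSTER SIZES is to maximize $\sum_iw(C_i)$.

Hassin and Rubinstein obtained the ratio $1/(2\sqrt2)$ in [8], and the ratio $\frac12-\frac3k$ in [9] by distributing layers of vertices among the clusters. Chen, Tanahashi and Sekiyama [6] derandomized the latter algorithm and improved its lower-order term. Equal sizes are treated in [7,10], and a variant with membership restrictions in [15]. All these guarantees concern the sum. Fair max-min diversification [13] is a different problem, concerning the smallest distance in a single set.

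The analysis in [9] compares the two solutions layer by layer, and a particular cluster may receive almost none of its weight in the optimum. This matters when the clusters are teams or panels, each of which must be diverse. We therefore give each cluster a *demand* $t_i>0$, and call the demands *feasible* if some clustering has $w(C_i)\ge t_i$ for all $i$. What fraction of feasible demands can be delivered efficiently to all clusters at once? We know of no earlier work on this question.

We show that for large clusters the answer is $\frac12$, the limiting ratio of [9]. For fixed $\varepsilon$ and $k\ge k_0(\varepsilon)$, our algorithm delivers $(\frac12-\varepsilon)t_i$ to every cluster in polynomial time (Theorem 1). In particular, it approximates the weight of the lightest cluster, or the smallest average distance in a cluster, within $\frac12-\varepsilon$. Section 3 gives a small absolute constant for arbitrary sizes, and a matching conditional lower bound for large sizes.

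The difficulty is that a cluster may owe most of its weight to a few remote vertices, which cannot be shared. Star metrics already give the problem of covering related machines [1], with an additional bound on the number of jobs on each machine. Even there the configuration linear program has an unbounded gap (Section 3).

We borrow several tools. Building the clusters in layers comes from [9]. We also use the rounding methods of Beck and Fiala [3] and of Shmoys and Tardos [14], the latter in the manner of max-min allocation [4]. Dynamic programming over scales goes back to [1,11].

We identify sets with their indicator vectors. For a vector $y\ge0$ on $V$, its *mass* is $|y|=\sum_u y_u$, and we write
$$w(v,y)=\sum_u y_uw(v,u),\qquad w(y)=\sum_{\{u,v\}}y_uy_vw(u,v).$$

The *height* $g(v)$ is the $(\lfloor n/2\rfloor+1)$st smallest of the $n$ numbers $w(v,u)$, $u\in V$, where $w(v,v)=0$. At least $n/2$ vertices are at distance at least $g(v)$ from $v$, and more than $n/2$ are at distance at most $g(v)$. The second fact gives
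$$|g(u)-g(v)|\le w(u,v)\le g(u)+g(v).$$
We may thus add a point $o$ of height $0$ with $w(o,v)=g(v)$. Put $V^+=V\cup\{o\}$ and $g(y)=w(o,y)$.

Fix $\varepsilon\le10^{-3}$ with $1/\varepsilon$ integral, and let $\gamma=1+\varepsilon$ and $\Lambda=\varepsilon^{-4}$. Until Section 3 we assume $k\ge\varepsilon^{-15}$. The constant in $1-O(\varepsilon)$ is absolute, while other hidden constants may depend on $\varepsilon$. We write $\lfloor x\rfloor_\gamma$ and $\lceil x\rceil_\gamma$ for $x$ rounded down and up to a power of $\gamma$.

**Lemma 1.** *For every nonempty $S\subseteq V$ and every $v\in V^+$, $w(S)\le(|S|-1)\,w(v,S)$.*

**Proof.** Sum $w(u,u')\le w(u,v)+w(v,u')$ over the pairs in $S$. $\square$

Let $\varphi(S)=w(S)/|S|$, with $\varphi(\emptyset)=0$.

**Lemma 2.** *Given disjoint sets $X_1,S_1,\dots,X_p,S_p$ with $|X_i|\le2\varepsilon c_i$ and $|S_i|\le\gamma c_i$, we can find a clustering with*
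$$w(C_i)\ge(1-O(\varepsilon))\,c_i\,\bigl(g(X_i)+\varphi(S_i)\bigr)\quad\text{for all } i.$$

**Proof.** Deleting a vertex of minimum weighted degree does not decrease the average edge weight. So, losing a factor $1-O(\varepsilon)$ in $\varphi(S_i)$, we may assume $|S_i|\le(1-4\varepsilon)c_i$.

We give the vertices $x\in\bigcup X_i$, one at a time, a partner at distance at least $g(x)$. A partner that belongs to some $S_i$ is removed from it. We avoid the following vertices:

- those of $\bigcup X_i$ and the earlier partners, at most $4\varepsilon n$ in all;
- those whose initial weighted degree in their set $S_i$ exceeds $16w(S_i)/c_i$, at most $n/8$ in all;
- those in a set $S_i$ that has already lost $16\varepsilon c_i$ vertices, at most $2\varepsilon n/(16\varepsilon)=n/8$ in all.

Fewer than $n/2$ vertices are avoided, so a partner always exists. Each $S_i$ loses at most $17\varepsilon c_i$ vertices, hence at most $272\varepsilon$ of its weight.

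Extend $S_i$ with unused vertices to a set $A_i$ of size $c_i-2|X_i|\ge(1-4\varepsilon)c_i$. Let $C_i$ consist of $A_i$, $X_i$ and the partners of $X_i$. Lemma 1 gives $w(A_i)\ge|A_i|\varphi(S_i)$. By the triangle inequality, each vertex of $A_i$ has total distance at least $g(X_i)$ to $C_i\setminus A_i$. $\square$

**Lemma 3** (Beck and Fiala [3]). *Suppose that each of several objects has a probability distribution over its options, and each option has a nonnegative load vector with coordinate sum at most $\Delta$. In polynomial time we can select one option per object so that each coordinate of the total load is within $2\Delta$ of its expectation.*

**Proof.** Suppose $F>0$ probabilities are fractional. They belong to at most $F/2$ objects. In fewer than $F/2$ coordinates do their coefficients sum to more than $2\Delta$. We can therefore move them, preserving these coordinates and the total of each object, until another one becomes integral. Repeat. Once a coordinate is no longer preserved, it changes by at most $2\Delta$. $\square$

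## 2. The algorithm

The *class* of cluster $i$ is $T_i=\lfloor t_i/(2(c_i-1))\rfloor_\gamma$, and its *capacity* is $\bar c_i=\lceil c_i\rceil_\gamma$. Our aim is $w(C_i)\ge(1-O(\varepsilon))c_iT_i$. We first find a fractional solution, called a plan, and then round it.

### 2.1. Plans and their rounding

A *type* is a triple $(T,a,s)$. Its class $T$ and its size $s\ge1$ are powers of $\gamma$, and $a\in\{0,\varepsilon,\dots,1\}$. If $a=1$ we require $s=1$ and call the type *simple*.

A *bundle* of this type with *defect* $\delta$ is a pair of nonnegative vectors $(z,y)$ satisfying:

- **(B1)** $|z|=1$, and $z$ is supported on heights at least $\max\{a,1/n\}T$.
- **(B2)** $|y|\le s$, and $y$ is supported on heights at most $(a+\varepsilon)T$.
- **(B3)** If $a=1$, then $y=0$. Otherwise $w(v,y)\ge(2-a-\delta)T$ for all $v\in V^+$ with $g(v)\le\Lambda T/s$.

For fixed $T$ and $a<1$, these conditions weaken as $s$ grows. Hence a convex combination of bundles with the same $T$ and $a$ is a bundle of the largest size involved.

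A *reserve* of class $T$ and size $s$ is a vector $x\ge0$, supported on heights at most $T$, with $|x|\le\varepsilon s$ and $g(x)\ge2T$.

A *plan* gives each cluster $i$ a bundle or a reserve of class $T_i$ and size at most $\bar c_i$. The sum of all its vectors, called the *load*, must be at most 1 on every vertex.

**Lemma 4.** *From a plan with defect $12\varepsilon$ we can compute a clustering with $w(C_i)\ge(1-O(\varepsilon))c_iT_i$ for all $i$.*

**Proof.** When discussing one cluster we omit its index and take $s=\bar c$. The proof has three steps.

*Splitting.* We define vectors $x$ and $y'$. For a simple bundle both are zero. For a reserve, $x$ is the reserve and $y'=0$.

For any other bundle put $b=(2-a-12\varepsilon)T$. If some $0\le x\le y$ has $|x|\le\varepsilon s$ and $g(x)\ge b$, take this $x$ and $y'=0$.

Suppose there is no such $x$. Since $g(y)\ge b$ by (B3), we have $|y|>\varepsilon s$. Since $\varepsilon y$ does not qualify, $g(y)<2T/\varepsilon$. Let $x$ be the part of $y$ on heights above $\Lambda T/s$, and let $y'=y-x$. Then $|x|\le2\varepsilon^3s$ and $|y'|\ge\varepsilon s/2$.

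For $v$ in the support of $y'$, (B3) gives $w(v,y')\ge b-g(x)-|x|g(v)$. Multiply by $y'_v$ and sum, using $|x|g(y')\le4\varepsilon^2sT$. This gives
$$\frac{w(y')}{|y'|}\ge\frac{b-g(x)}2-4\varepsilon T.\tag{1}$$
Distances within the support of $y'$ are at most $2\Lambda T/s$.

*Rounding the vectors $y'$.* Let $q=\varepsilon^{-7}$, $M=6q/\varepsilon$ and $\xi_i=(1-\varepsilon)y'_i$. Order $V$ by nonincreasing height. Cut this order into *blocks*, each carrying less than $M+1$ of the mass of $\sum_iy'_i$, and each but the last carrying at least $M$.

Apply Lemma 3 with $\Delta=1$, letting each vertex choose uniformly among $q$ layers. We obtain layers $L_1,\dots,L_q$, on each of which $\xi_i$ has mass at most $\bar c_i/q+2$. Let $F_i$ be the contribution to $w(\xi_i)$ of pairs in different layers. The other pairs contribute at most $(s/q+2)\Lambda T$.

We round the layers in turn. With the other layers fixed, $F_i$ is affine in the variables of the current layer. Its coefficients lie in $[0,2\Lambda T_i]$ as long as $|\xi_i|\le\bar c_i$.

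In the current layer, vertex $v$ has the option of joining cluster $i$, with probability $\xi_{iv}$, and otherwise joins none. Joining $i$ puts load on three coordinates: 1 on the size of $i$, 1 on the count of the block of $v$, and the coefficient of $\xi_{iv}$ divided by $2\Lambda T_i$ on a coordinate for $F_i$. By Lemma 3, each coordinate changes by at most 6 per layer. If $y'_i\ne0$, then throughout the process
$$|\xi_i|\le(1-\varepsilon)|y'_i|+6q\le|y'_i|\le\bar c_i .$$
We end with disjoint sets $S_i$, and $F_i$ has lost at most $12q\Lambda T_i$.

Every block contains at most $M+1$ chosen vertices. In each block but the last, their number is at most the $y'$-mass of the block, because $\varepsilon M=6q$. Delete the first $M+1$ chosen vertices in the order. Now every initial part of the order contains no more chosen vertices than its $y'$-mass.

Each deletion costs a cluster at most $2\Lambda T$. Since $s\ge\varepsilon^{-15}$,
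$$w(S)\ge(1-\varepsilon)^2w(y')-\left(\frac sq+12q+2M+4\right)\Lambda T\ge(1-\varepsilon)^2w(y')-\varepsilon^2sT .$$
Together with (1), this gives, for every nonsimple bundle,
$$\varphi(S)\ge\frac{b-g(x)}2-8\varepsilon T.\tag{2}$$
When $y'=0$, (2) holds because $g(x)\ge b$.

*Rounding $z$ and $x$.* Each bundle requests one vertex of height at least $aT$. In addition, sort the mass of each $x$ by nonincreasing height and cut it into unit pieces. For each complete piece, request a vertex at least as high as its lowest point.

Every piece after the first contributes to $g(x)$ at most the height requested for its predecessor. The heights requested for $x$ therefore sum to at least $g(x)-(a+\varepsilon)T$ for a bundle, and to at least $g(x)-T\ge T$ for a reserve.

Each request for height at least $h$ is backed by its own unit of $z$- or $x$-load on such heights. By the previous step, the number of unchosen vertices of height at least $h$ is at least this load. So all requests can be met by distinct unchosen vertices.

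Let $X_i$ be the vertices given to cluster $i$. Then $|X_i|\le\varepsilon\bar c_i+1\le2\varepsilon c_i$. For a simple bundle or a reserve, $g(X)\ge T$. Otherwise
$$g(X)\ge aT+\max\{0,\,g(x)-(a+\varepsilon)T\}\ge\frac{aT+g(x)-\varepsilon T}2 .$$
Adding (2) gives $g(X)+\varphi(S)\ge(1-15\varepsilon)T$. Now apply Lemma 2. $\square$

### 2.2. The bundles of a feasible clustering

For the analysis, let $O_1,\dots,O_p$ be a clustering that meets the demands. By Lemma 1,
$$w(v,O_i)\ge2T_i\qquad\text{for all }v\in V^+.\tag{3}$$
Let $u_i$ be a highest vertex of $O_i$. Taking $v=o$ shows that $g(u_i)\ge2T_i/n$.

If $g(u_i)\ge T_i$, we call the cluster *simple*, and $z=\{u_i\}$ gives it a simple bundle. Otherwise choose the multiple $a_i$ of $\varepsilon$ with $a_iT_i\le g(u_i)<(a_i+\varepsilon)T_i$. We call the vertices of $Y_i=O_i\setminus\{u_i\}$ *loose*. They satisfy $g(Y_i)\ge(2-a_i-\varepsilon)T_i\ge T_i$.

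**Lemma 5.** *Let cluster $i$ be nonsimple, and let $Y\subseteq Y_i$ satisfy $g(Y_i\setminus Y)\le2\varepsilon T_i$. Put $s=\min\{\bar c_i,\lceil\Lambda|Y|/\varepsilon\rceil_\gamma\}$. There is a bundle of type $(T_i,a_i,s)$ and defect $4\varepsilon$ in which $z=\{u_i\}$ and $y$ is a subset of $Y_i$.*

**Proof.** Only (B3) needs checking, so let $g(v)\le\Lambda T_i/s$. If $s=\bar c_i$, take $y=Y_i$. By (3),
$$w(v,Y_i)\ge2T_i-g(u_i)-g(v)\ge(2-a_i-2\varepsilon)T_i.$$
Otherwise take $y=Y$. Then $w(v,Y)\ge g(Y)-|Y|g(v)\ge(2-a_i-4\varepsilon)T_i$. $\square$

Let $m_i$ be the largest $m$ for which the $m$th highest vertex of $Y_i$ has height at least $\varepsilon T_i/(4m^2)$. Let $Y_i^0$ consist of the $m_i$ highest vertices of $Y_i$. Since $\sum_m1/(4m^2)<\frac12$, the number $m_i$ exists and
$$g(Y_i\setminus Y_i^0)<\varepsilon T_i/2.\tag{4}$$
Put $\ell_i=\varepsilon^6T_i/(2m_i^2)$. All vertices of $Y_i^0$ have height at least $\ell_i$. If $|Y|\le m_i$, the size in Lemma 5 is at most $\varepsilon T_i/\ell_i$.

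The *level* of a positive number $x$ is $\lfloor\log_\gamma x\rfloor$. A vertex has the level of its height, and a cluster the level of its class. We use all levels between the smallest and the largest level of the positive heights, the classes, and the numbers $\varepsilon^6T_i/(2n^2)$. There are polynomially many. Vertices of height zero lie below all levels.

For a nonsimple cluster, let $I_i$ be the interval of levels from that of $\ell_i$ to that of $T_i$. Its length is both $O(m_i)$ and $O(\log n)$. A *segment* is a maximal run of levels covered by these intervals, or a single uncovered level. The algorithm does not know the segments.

### 2.3. Finding a plan for one segment

Let $J$ be a range of consecutive levels. Let $V_J$ be the set of its vertices, and let $\lambda$ be the smallest number in its lowest level.

A *$J$-plan with parameters $(\alpha,\beta,\mu)$* is a plan for the clusters of $J$ whose vectors are supported on $V_J\cup\{\infty,o\}$, subject to the following conditions.

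- The symbol $\infty$ has infinite height and stands for the vertices above $J$. It carries only $z$-mass, at most $\alpha$ in total.
- The point $o$ stands for the vertices below $J$. It carries only $y$-mass, at most $\beta$ in total.
- The load is at most 1 on each vertex of $V_J$, and at most $\mu$ on all of $V_J$.
- A nonsimple bundle of class $T$ has size at most $\varepsilon T/\lambda$.

By the last condition, moving $y$-mass between $o$ and vertices below $J$ preserves (B2) and adds at most $\varepsilon$ to the defect.

The *true parameters* of a segment $J$ are computed from the sets $O_i$ of its clusters. Here $\alpha$ counts the simple clusters with $u_i$ above $J$, $\beta$ counts the vertices below $J$ in nonsimple clusters, and $\mu$ counts the vertices of $V_J$ in all these sets.

**Lemma 6.** *There is a polynomial-time procedure that, given $J,\alpha,\beta,\mu$, either fails or returns a $J$-plan with these parameters and defect $11\varepsilon$. It does not fail on a segment with its true parameters.*

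**Proof.** Put
$$Q=2(1/\varepsilon+1),\quad K=2/\varepsilon,\quad H=Q\lceil\log_\gamma n\rceil,\quad B=\lceil4(Q+1)/\varepsilon^3\rceil_\gamma.$$
We guess a short description of the true bundles, solve a linear program, and make the number of bundles of each type integral. In Steps 1–3, $J$ is a segment, and all clusters and loose vertices are those of $J$.

*Step 1: high and low classes.* Let $\theta\ge\lambda$ be the largest power of $\gamma$ such that at least $H/\varepsilon$ loose vertices have height at least $\theta$. If there is none, put $\theta=\lambda/\gamma$. A class $T$ of $J$, and its level, is *low* if $T\le\theta$ and *high* otherwise. In both cases fewer than $H/\varepsilon$ loose vertices have height at least $\gamma\theta$.

There are only $O(\log n)$ high levels. Indeed, each $I_i$ has length $O(\log n)$. So all but $O(\log n)$ high levels are covered by intervals that contain only high levels. These intervals have total length $O(\sum m_i)=O(H/\varepsilon)$.

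*Step 2: the true bundles.* Call a nonsimple cluster of high class *short* if its loose vertices of height less than $\gamma\theta$ have total height at most $2\varepsilon T_i$. Otherwise call it *long*.

For a short cluster, apply Lemma 5 to the smaller of two sets: $Y_i^0$, and its loose vertices of height at least $\gamma\theta$. For all other nonsimple clusters, apply it to $Y_i^0$. Let $s_i$ be the resulting size. Then $s_i\le\varepsilon T_i/\lambda$, and the sizes of the short clusters sum to $O(\log n)$.

For a long cluster, let $h_i$ be the least number such that its loose vertices of height at most $h_i$ have total height at least $\varepsilon T_i$. Then $h_i<\gamma\theta$, and the set
$$Z_i=\{v\in Y_i:\ h_i\le g(v)<\gamma\theta\}$$
has $g(Z_i)\ge\varepsilon T_i$. By (4), the vertices of $Y_i^0$ of height at most $h_i$ have total height greater than $\varepsilon T_i/2$. Hence $h_i\ge\lambda$, so that $Z_i\subseteq V_J$, and
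$$s_i\ge m_i>\varepsilon T_i/(2h_i).\tag{5}$$

For every power $T$ of $\gamma$ define
$$R(T)=\Bigl\lfloor\max\bigl(\{\varepsilon\theta/(2n)\}\cup\{h_j:\ j\text{ long},\ T_j\ge BT\}\bigr)\Bigr\rfloor_\gamma .$$
Put $\sigma(T)=\lceil2T/(\varepsilon R(T))\rceil_\gamma$ for high $T$, and $\sigma(T)=1$ for low $T$. A type $(T,a,s)$ is *free* if $s\ge\sigma(T)$, and *tracked* otherwise.

*Step 3: the sketch.* The *sketch* records $\theta$ and the values $R(T)$ for $T>\theta/B$. For each nonsimple tracked type, it also records the number of true bundles of that type, truncated at $K$. We claim that it belongs to an enumerable family of polynomial size.

Given $\theta$, the function $R$ is described by a monotone map between two sets of $O(\log n)$ levels. So it has $n^{O(1)}$ possibilities.

By (5), a long cluster of class $T$ and tracked type has
$$\frac{\varepsilon T}{2\gamma R(T/B)}<s_i<\sigma(T).$$
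This leaves $O\bigl(1+\log(R(T/B)/R(T))\bigr)$ possible types in class $T$. The sum over high $T$ telescopes to $O(\log n)$. Thus these types lie in a list of length $O(\log n)$ determined by $\theta$ and $R$.

List the short clusters by class, writing in unary the successive differences of level and the numbers $a_i/\varepsilon$ and $\log_\gamma s_i$. This takes $O(\log n)$ bits. Finally, each of the $O(\log n)$ truncated counts has $K+1$ possible values. This proves the claim.

The procedure tries every sketch in this family whose types obey the size condition of a $J$-plan. A nonsimple tracked type is *common* if its recorded count is $K$, and *rare* if the count is positive and smaller.

*Step 4: the linear program.* Go through the rare types, with their multiplicities. For each, *pick* an unpicked cluster of its class that has the smallest sufficient capacity. If there is none, reject the sketch. Each picked cluster gets variables for a bundle of its type with defect $9\varepsilon$.

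The types available to the unpicked clusters are the simple types, the common types, and the free types of size at most $\min\{\gamma n,\varepsilon T/\lambda\}$. For each available type $\tau$ we have a variable $N_\tau\ge0$ and vectors $(z^\tau,y^\tau)$. These vectors must form $N_\tau$ times a bundle of type $\tau$ and defect $9\varepsilon$, which is a linear condition. We require the following.

(a) In each class, $\sum N_\tau$ equals the number of unpicked clusters. For every $s$, the sum over sizes at least $s$ is at most the number of those clusters with capacity at least $s$.

(b) $N_\tau\ge K$ for common $\tau$.

(c) For each high $T$ with $\sigma(T)\le\gamma n$, there are $Q+1$ reserves of class $T$ and size $\sigma(T)$.

(d) If $\theta\ge\lambda$, there is a further vector of mass $H$ on vertices of $V_J$ of height at least $\theta$.

(e) All these vectors together obey the load conditions of a $J$-plan.

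We show that the program is feasible for the true sketch and parameters. Take the true bundles, move mass above $J$ to $\infty$ and mass below $J$ to $o$, and multiply each $y$ by $1-2\varepsilon$. The defect is at most $4\varepsilon+\varepsilon+4\varepsilon$.

We may assume that the picked clusters hold the rare bundles. Indeed, when a cluster is picked, its capacity is at most that of an unpicked cluster holding a bundle of the required type, so the two can exchange bundles. Conditions (a) and (b) follow.

Each loose vertex now has room for an additional load of $2\varepsilon$. A load of $\varepsilon$ on $H/\varepsilon$ of them gives (d).

For (c), $\sigma(T)\le\gamma n$ implies $R(T)>\varepsilon\theta/(2n)$. So some long cluster $j$ has $T_j\ge BT$ and $h_j\ge R(T)$. Spread mass $2T/g(Z_j)$ on each vertex of $Z_j$. The resulting vector $x$ lies on heights below $\gamma\theta\le T$, and has $g(x)=2T$ and $|x|\le2T/h_j\le\varepsilon\sigma(T)$. It is therefore a reserve. All the reserves together put on a vertex of $Z_j$ a load of at most
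$$\sum_{T\le T_j/B}\frac{2(Q+1)T}{\varepsilon T_j}\le\frac{2(Q+1)\gamma}{\varepsilon^2B}\le\varepsilon .$$
Thus (e) holds as well.

*Step 5: from a solution to a $J$-plan.* This step applies to any feasible solution, for any sketch. Fix a class $T$ with $P$ unpicked clusters. Lay its types along $[0,P]$ in order of size, type $\tau$ occupying length $N_\tau$. Regard $(z^\tau,y^\tau)$ as spread uniformly over this length.

Give the unit $[j-1,j]$ to the $j$th unpicked cluster in order of capacity. By (a), every type occupying positive length in this unit has size at most the capacity of that cluster. At most one unit contains both tracked and free types. We leave its cluster unserved for now.

Suppose a unit contains only tracked types. If it contains only the simple type, it is a simple bundle. Otherwise, the type $\tau$ in it with the least $a$ is common. Give the cluster the $z$-mass of its unit, which satisfies (B1) for $\tau$, and the vector $y^\tau/(N_\tau+2)$. Type $\tau$ meets at most $N_\tau+2$ units, so no load increases. By (b), the defect grows by at most $2\varepsilon$.

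Now pool the units that contain only free types. For each $a$ separately, line up the pooled mass by nondecreasing size and cut it into unit pieces. Discard the final incomplete piece and the last complete piece, when they exist. Each remaining piece is a bundle.

If $j\ge1$ remaining pieces with a given $a$ have size at least $s$, then the last $j-1$ of them and the discarded complete piece consist entirely of types of size at least $s$. Hence the number of all remaining bundles of size at least $s$ is at most the pooled mass of such sizes. This in turn is at most the number of pooled clusters of capacity at least $s$. So the bundles can be given to distinct pooled clusters. The number $d_T$ of pooled clusters left unserved equals the discarded mass, and $d_T\le Q$.

In a high class, at most $Q+1$ clusters are unserved, all of capacity at least $\sigma(T)$. They receive the reserves from (c).

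In a low class all types are free, so exactly $d_T$ clusters are unserved. We give them simple bundles made from the vector in (d) and the discarded $z$-mass of the low classes. By (B1), the mass discarded in class $T$ lies on heights at least $T/n$. For each low $T_0$, the mass available on heights at least $T_0$ is therefore at least
$$H+\sum_{nT_0\le T\le\theta}d_T\ \ge\sum_{T_0\le T\le\theta}d_T ,$$
since $[T_0,nT_0)$ contains $\lceil\log_\gamma n\rceil$ powers of $\gamma$. Serving the classes in decreasing order thus succeeds. $\square$

### 2.4. Combining the ranges

Fig. 1 gives the complete algorithm.

> ***Demands***
>
> **input** A metric $w$ on $V$, sizes $c_i\ge\varepsilon^{-15}$, and demands $t_i$.
>
> **returns** A clustering, or "infeasible".
>
> **begin**
>
> Compute the heights, classes and capacities.
>
> **for every** range $J$ and all $\alpha,\beta,\mu\in\{0,\dots,n\}$, run the procedure of Lemma 6.
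>
> Search for a partition of the levels into ranges whose plans fit together. [See Theorem 1.]
>
> **if** there is none, **return** "infeasible".
>
> Merge these plans, and **return** the clustering given by Lemma 4.
>
> **end** *Demands*

Fig. 1. Algorithm *Demands*.

**Theorem 1.** *For every fixed $\varepsilon>0$ there are a constant $k_0(\varepsilon)=O(\varepsilon^{-15})$, with an absolute hidden constant, and a deterministic polynomial-time algorithm with the following property. If $k\ge k_0(\varepsilon)$, it either returns a clustering with $w(C_i)\ge(\frac12-\varepsilon)t_i$ for every $i$, or correctly reports that the demands are infeasible.*

**Proof.** A *state* consists of a boundary between levels and two integers $U,W\in[0,n]$. Here $U$ counts the vertices above the boundary that are lent to clusters below it, and $W$ counts the vertices below it that are lent to clusters above it.

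Join $(U,W)$ at the upper boundary of a range $J$ to $(U',W')$ at its lower boundary if there are integers $\alpha,\beta,\mu,\rho,\rho'\in[0,n]$ such that the procedure of Lemma 6 succeeds on $(J,\alpha,\beta,\mu)$ and
$$\alpha\le U,\quad\rho'\le W,\quad\mu+\rho+\rho'\le|V_J|,\quad U'=U-\alpha+\rho,\quad W'=W-\rho'+\beta .$$
This digraph has polynomial size. We search for a path from $(0,0)$ at the top to a state at the bottom in which $W$ is at most the number of vertices of height zero.

If the demands are feasible, the segments with their true parameters give such a path. Take $\rho$ to be the number of vertices of $V_J$ that are the vertex $u_i$ of a simple cluster in a lower segment. Take $\rho'$ to be the number that belong to nonsimple clusters in higher segments.

Conversely, any such path gives a plan. Each range leaves room for a load of $\rho+\rho'$ on its own vertices. The conditions on $U$ let us move all mass from $\infty$ into the room $\rho$ of higher ranges. The conditions on $W$ let us move all mass from $o$ into the room $\rho'$ of lower ranges, or onto vertices of height zero. The defect becomes at most $12\varepsilon$.

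Lemma 4 now gives $w(C_i)\ge(1-O(\varepsilon))c_iT_i\ge(1-O(\varepsilon))t_i/2$. Rescale $\varepsilon$. $\square$

**Corollary 1.** *For fixed $\varepsilon>0$ and sufficiently large $k$, and for arbitrary positive rational $\omega_1,\dots,\omega_p$, the maximum of $\min_iw(C_i)/\omega_i$ can be approximated within $\frac12-\varepsilon$ in polynomial time.*

**Proof.** A positive optimum lies between $w_{\min}/\max_i\omega_i$ and $w(V)/\min_i\omega_i$, where $w_{\min}$ is the least positive edge weight. Apply Theorem 1 with $t_i=t\omega_i$, for each $t$ in a geometric grid covering this range, and return the best clustering found. If none is found, the optimum is zero. $\square$

## 3. Small clusters and lower bounds

In a *star metric*, $w(u,v)$ is the sum of two nonnegative *lengths* attached to $u$ and $v$. A set of size $c$ then weighs $c-1$ times its total length.

**Theorem 2.** *There is an absolute constant $\alpha_0>0$ such that, for arbitrary sizes $c_i\ge2$ and feasible demands, a clustering with $w(C_i)\ge\alpha_0t_i$ for all $i$ can be found in polynomial time.*

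**Proof.** Start with any matching $M$ of $\lfloor n/2\rfloor$ edges, and let $ab$ be a lightest edge, of weight $\lambda$. If another edge $uv\in M$ has $w(a,u)>\lambda$ and $w(b,v)>\lambda$, replace the two edges by $au$ and $bv$. If an unmatched vertex $u$ has $w(a,u)>\lambda$, replace $ab$ by $au$. Each step raises $\lambda$ or reduces the number of edges of weight $\lambda$, so the process stops after $O(n^3)$ steps.

Now every edge of $M$ has an end within $2\lambda$ of $a$, and the unmatched vertex, if any, is also that close. Let $e_j$ be the $j$th heaviest edge of $M$. At most $j-1$ vertices are farther than $3w(e_j)$ from $a$. So the $j$th heaviest edge of any matching weighs at most $6w(e_j)$.

Let $r_i=\lfloor c_i/2\rfloor$. By averaging, $O_i$ contains a matching of $r_i$ edges and weight at least $t_i/c_i$. In the union of these matchings, replace the $j$th heaviest edge by $e_j$, for each $j$. This shows that $M$ has disjoint subsets of sizes $r_i$ and weights at least $t_i/(6c_i)$.

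Let $\kappa\ge2$ be an integer at least $k_0(1/6)$. Form a star metric with a point of length $w(e)$ for each $e\in M$, and $\kappa n$ points of length zero. Apply Theorem 1 with sizes $\kappa r_i$ and the feasible demands $(\kappa r_i-1)t_i/(6c_i)$. Cluster $i$ gets at most $\kappa r_i$ edges of $M$, of total weight at least $t_i/(18c_i)$.

Keep the $r_i$ heaviest of these edges, or all of them if there are fewer, and complete their ends arbitrarily to a cluster $C_i$. A set of $c$ vertices weighs at least $c/2$ times any matching in it [9, Lemma 1]. Hence $w(C_i)\ge t_i/(36\kappa)$. $\square$

The constant $\alpha_0$ is tiny, and we do not know the best factor for small clusters.

For large clusters, the bound $\frac12$ is inherited from the case $p=1$. That case is known to be hard under the planted clique hypothesis [5], and the same reduction applies under a worst-case assumption. The Almost-Exponential Time Hypothesis states that for no $\eta>0$ can 3SAT on $N$ variables be decided in time $O(2^{N^{1-\eta}})$. Under it, Manurangsi [12, Theorem 1] shows that no polynomial-time algorithm distinguishes $n$-vertex graphs containing a $c$-clique from those whose $c$-vertex subgraphs all have density at most $2^{-\sqrt{\log n}}$.

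**Theorem 3.** *Under the Almost-Exponential Time Hypothesis, the factor in Theorem 1 cannot be replaced by $\frac12+\delta$ for any fixed $\delta>0$, whatever constant lower bound is imposed on the sizes.*

**Proof.** Give weight 2 to the edges of the graph and weight 1 to the other pairs. Take one cluster of size $c$ and demand $c(c-1)$. If there is a $c$-clique, the demand is feasible. A cluster that receives $\frac12+\delta$ of it has density at least $2\delta$. Bounded values of $c$ are handled by enumeration. $\square$

Finally, we show why the plan cannot simply be read from the *configuration linear program*. This program gives each cluster a distribution over sets that meet its demand, with each vertex used at most once in expectation. The following star metric is modelled on the gap construction of [2]. Demands are stated as total lengths.

Fix $h\ge3$ and $k\ge2$, and let $D$ be a large multiple of $h$. There are $h-1$ *huge* points of length $D^h$, and enough points of length zero to fill all clusters. For each $j=1,\dots,h$ there are:

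- $D^{2j}$ points of length $D^{-j}$;
- one large cluster of size $D^{2j}$ that needs length $D^j$;
- $(1-1/h)D^{2j}$ small clusters of size $k$ that each need length $D^{-j}$.

The program is feasible. Large cluster $j$ takes a huge point with probability $1-1/h$, and otherwise takes all the points of index $j$. The small clusters of index $j$ share what remains of those points.

In a clustering, however, some large cluster $j$ has no huge point. A small cluster of index $j$ that gets $1/h$ of its need must hold a point of length at least $D^{-j}$. If they all do, only $(1/h+o(1))D^{2j}$ points of index $j$ remain, as $D\to\infty$. Points of other indices add only $o(D^j)$ to large cluster $j$. So no clustering delivers $2/h$ of every demand, and the gap is unbounded for every $k$.
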